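# Attaining the Multi-linear Gaussian Process Learning Curve Without Knowing the Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning curve of a multi-linear Gaussian process describes a learner who knows the Kronecker factors of the kernel. Tensor regression has to find them. We show that above an explicit sample size a polynomial-time learner can follow the curve without knowing them.

We consider tensors of fixed order $M\ge3$ and side $d$, with standard Gaussian covariates and Gaussian noise of known variance $\sigma^2$. The sample size $n$ and the signal-to-noise ratio are at most polynomial in $d$. Let $d_\star=d^{M^2/(2M-2)}$, which is $d^{9/4}$ for $M=3$. For every Kronecker kernel and $n\ge d_\star\,\mathrm{polylog}\,d$, one algorithm has error at most $1+o(1)$ times the Bayes error at $(1-o(1))n$ samples, plus $\tilde O(\sigma^2d_\star/n)$. No rank, spectral gap or condition number is assumed. For fixed tensors, the same algorithm returns an honest confidence ball and satisfies an oracle inequality over hyperbolic crosses in unknown bases. For low-degree polynomial estimators, we prove that the exponent in the additive term cannot be lowered and that, for $M=3$, neither can the exponent in the sample threshold.

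## 1 Introduction

Data indexed by several factors, such as location, time and variable, lead to regression models whose parameter is a tensor. Such a parameter has too many entries to estimate without structure. Low-rank tensor regression restricts its Tucker rank. A Gaussian process (GP) with a Kronecker product kernel instead shrinks it along the eigenvectors of the factors (Bonilla et al., 2007).

Yu, Li and Liu (2017) related the two approaches through the multi-linear Gaussian process (MLGP). They asked which approach is better, observed that tensor regression supplies no confidence statements, and derived an approximate learning curve for MLGP. That curve belongs to a learner who is given the kernel. However, the kernel contains the subspaces that tensor regression must search for, and this search is the computationally difficult part. The comparison therefore depends on one question: *can an efficient algorithm follow the learning curve without being told the kernel?*

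In this paper, we answer this question for Gaussian covariates and for fully observed noisy tensors, with known noise level and polynomially bounded sample size and signal-to-noise ratio. We show that learning the kernel costs at most about $d_\star$ extra degrees of freedom, uniformly over all multi-linear kernels. The Bayes error keeps leading constant one. The estimator is a GP posterior mean, and its posterior variance yields an error bound that is valid without any prior. We also prove a lower bound with the same exponent for low-degree polynomials. Finally, we exhibit kernels for which the estimator has a polynomially smaller error than every Tucker model with at most $n$ core entries.

Note that this goal differs from proving minimax rates over low-rank tensors (Suzuki, 2015; Han et al., 2022; Luo and Zhang, 2024). We compete with the Bayes rule of each individual kernel. The kernel may have full rank, and we see a single noisy draw from it through possibly far fewer than $d^M$ measurements.

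## 2 Tensor Regression with an Unknown Kernel

### 2.1 Low-Rank Tensor Regression

Let $W\in(\mathbb R^d)^{\otimes M}$. We use two observation models:

$$\text{(regression)}\quad y_i=\langle X_i,W\rangle+\sigma\xi_i,\quad i\le n;\qquad\qquad\text{(grid)}\quad Y=W+\sigma Z .$$

All entries of $X_i$, $\xi$ and $Z$ are independent standard Gaussians, and $\sigma>0$ is known. Unequal sides can be padded to a common $d$. The norm $\|\cdot\|$ is the Euclidean norm for tensors and the operator norm for matrices.

Throughout, $M\ge3$ and $A\ge2$ are fixed, $d\to\infty$, and

$$d\le n\le d^A,\qquad \|W\|^2\le d^A\sigma^2. \tag{1}$$

We write

$$\ell=\log d,\qquad \eta=\ell^{-1/2},\qquad d_\star=d^{M^2/(2M-2)},\qquad \bar h=h+h^{1/M}d^{M/2}.$$

The two terms of $\bar h$ are equal at $h=d_\star$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$, uniformly over the admissible parameters. Running times count arithmetic operations and eigendecompositions.

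### 2.2 Multi-linear Gaussian Processes

A multi-linear kernel is $K=K_1\otimes\cdots\otimes K_M$ with arbitrary $K_m\succeq0$. The MLGP prior is $W\sim N(0,K)$. Under this prior we assume $\operatorname{tr}K\le d^{A-1}\sigma^2$, so that $W$ satisfies (1) w.o.p. Put

$$f(x)=\frac{x}{1+x},\qquad \operatorname{df}(K)=\operatorname{tr}f(K).$$

The learning curve is the Bayes error in the regression model,

$$\epsilon_K(n)=\mathbb E\,\big\|W-\mathbb E[W\mid X,y]\big\|^2 .$$

No estimator has a smaller mean error, even if it knows $K$. In the grid model the Bayes error is $\sigma^2\operatorname{df}(K/\sigma^2)$.

### 2.3 Connection Between the Two Models

A *hyperbolic cross* of size $h$ is the span of the basis tensors with $i_1\cdots i_M\le h$, in some product of orthonormal bases. Let $\operatorname{app}_h(W)$ be the squared distance from $W$ to the union of all such crosses.

Crosses contain both models. A tensor whose Tucker ranks have product at most $h$ has $\operatorname{app}_h=0$. If a multi-linear kernel has $h$ eigenvalues above some level, their eigenvectors also lie in a cross of size $h$.

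We pass from a tensor to a kernel as follows. Let $\hat K=\sum_P\hat\lambda_PP$, where the $P$ are orthogonal projections of ranks $v_P\ge1$ that sum to the identity. We say that $\hat K$ *dominates* $W$ if

$$\hat\lambda_P\ge\|PW\|^2\,(v_P+1)/v_P^2\quad\text{for every }P .$$

Lemma A.4 shows that a GP with such a kernel predicts $W$ as well as it predicts a draw from its own prior. The task is thus to find a dominating kernel with few degrees of freedom.

**Proposition 2.1.** *For every $c_0\ge0$ there are a constant $c$ and a randomized polynomial-time algorithm that maps $Y=W+\ell^{c_0}Z$ to a kernel $\hat K$, a sum of at most $\ell^c$ multi-linear kernels, with the following properties.*

*(i) For each fixed $W$ with $\|W\|^2\le d^A$, w.o.p. $\hat K$ dominates $W$, $\|\hat K\|\le d^c$, and*

$$\operatorname{df}(\hat K)\le(1+o(\eta))\operatorname{app}_h(W)+\bar h\ell^c\quad\text{for all }h\ge1 .$$

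*(ii) If $W\sim N(0,K)$ with $K$ multi-linear and $\operatorname{tr}K\le d^{A-1}$, then w.o.p. also*

$$\operatorname{df}(\hat K)\le(1+o(\eta))\operatorname{df}(K)+d_\star\ell^c .$$

The proof occupies Appendices A.1–A.4. A recursive spectral method first locates the signal up to polylogarithmic factors in dimension. Inside the located subspaces we estimate each $K_m$ to relative accuracy, except in a few unknown directions. We then merge the estimates from different scales into one ordered basis per mode. The exceptional directions contribute a tensor of much smaller complexity, which a second run of the spectral method absorbs.

### 2.4 Theoretical Analysis

**Theorem 2.2.** *In the regression model under (1), there are a constant $c=c(M,A)$ and a randomized polynomial-time algorithm with the following guarantees. Given the data, $A$ and $\sigma$, it returns an estimate $\hat W$ and a number $\hat\epsilon\in(0,\infty]$.*

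*(a) (Confidence ball.) For each fixed $W$, w.o.p. $\|\hat W-W\|^2\le\hat\epsilon$.*

*(b) (Learning curve.) For every multi-linear $K$ with $\operatorname{tr}K\le d^{A-1}\sigma^2$, if $W\sim N(0,K)$ and $n\ge d_\star\ell^c$, then w.o.p.*

$$\|\hat W-W\|^2\le\hat\epsilon\le(1+\eta)\,\epsilon_K\big(\lfloor(1-\eta)n\rfloor\big)+\frac{\sigma^2d_\star\ell^c}{n}.$$

*(c) (Oracle inequality.) For each fixed $W$ and each $h\ge1$ with $n\ge\bar h\ell^c$, w.o.p.*

$$\hat\epsilon\le(1+\eta)\operatorname{app}_h(W)+\frac{\sigma^2\bar h\ell^c}{n}.$$

*The same statements hold in the grid model, without conditions on $n$. The right sides become $(1+\eta)\sigma^2\operatorname{df}(K/\sigma^2)+\sigma^2d_\star\ell^c$ and $(1+\eta)\operatorname{app}_h(W)+\sigma^2\bar h\ell^c$.*

The algorithm alternates two steps. A small fresh batch turns the current estimate into a noisy copy of $W$, from which Proposition 2.1 learns a kernel. GP regression on the main sample then improves the estimate. Details are in Appendix A.5. The main term in (b) is obtained as the solution of the self-consistency equation of Sollich and Halees (2002),

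$$e=\kappa\operatorname{df}(K/\kappa),\qquad \kappa=\frac{\sigma^2+e}{(1-\eta/2)n}. \tag{2}$$

The next theorem shows that $d_\star$ is the right scale for low-degree polynomial estimators.

**Theorem 2.3.** *Let $U_1,\dots,U_M$ be unobserved $d\times r$ matrices with independent $N(0,1/d)$ entries. Let $K=\lambda\bigotimes_mU_mU_m^\top$ and $W\sim N(0,K)$. Suppose that*

$$4(\Delta+1)^{M+2}\lambda r^{M-1}\le d^{M/2}.$$

*Then every estimator that is a polynomial of degree at most $\Delta$ in the responses satisfies $\mathbb E\|\hat W-W\|^2\ge\lambda r^M-r^2$ in each of the following settings:*

*(a) the grid model with $\sigma=1$;*

*(b) the regression model with $\sigma^2=n\ge d^{M-1}$ and $r^{M-1}\ge\sqrt d$, where the coefficients may depend arbitrarily on the covariates.*

The proof is in Appendix A.6. A learner who knows $K$ can use least squares on its range. This has mean error at most $r^M$ in (a). In (b), if $n\ge4r^M$, it has mean error at most $2r^M$ from $\lfloor(1-\eta)n\rfloor$ samples. Two consequences follow for any small fixed $a>0$.

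- Take $\lambda=4$ and $r^M\asymp d_\star^{1-a}$. Polynomials of degree up to a small power of $d$ then have excess error at least $r^M$. So the exponent of the additive term is optimal for these estimators, for every $M$.
- Let $M=3$ and $d^2\le n\le d^{9/4-a}$. Take $r=\lfloor(n/4)^{1/3}\rfloor$ and $\lambda=d^{a/3}$. Polynomials of degree $d^{a/20}$ then miss the learning curve by a factor of order at least $d^{a/3}$. So $9/4$ is also the optimal exponent for the sample threshold.

### 2.5 Relation to Other Methods

Polynomial-time Tucker regression reaches the minimax rate from order $r^M+rd^{M/2}$ samples (Han et al., 2022; Luo and Zhang, 2024). Zhang and Xia (2018) treat the grid model. These results assume exactly low rank and sufficiently large nonzero singular values, and they hold up to constants. Luo and Zhang also give low-degree evidence that $d^{M/2}$ samples are needed. Theorem 2.3 tracks growing rank, using the cumulant bound of Schramm and Wein (2022).

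For a fixed kernel, self-consistent learning curves go back to Sollich and Halees (2002) and Ashton and Sollich (2012). Rigorous versions are known for ridge regression (Cheng and Montanari, 2024), and the resolvent calculation in Lemma A.4 is of this standard kind.

Franks et al. (2021) and He and Cheng (2026) estimate Kronecker factors without condition number assumptions, from complete and noiseless samples. Their analysis uses invariance under invertible maps in each mode, which white noise destroys. Gerard and Hoff (2017) tune higher-order spectral shrinkage by unbiased risk estimation, and Zhen and Zwiernik (2025) study low-rank kernels with noise. We know of no earlier polynomial-time method that attains the Bayes error uniformly over multi-linear kernels.

Our proofs borrow several ideas. Hyperbolic crosses in known bases are classical (Dũng et al., 2018). Lemma A.1 combines slice rank (Tao, 2016) with an energy argument in the style of Frieze and Kannan (1999). Lemma A.3 adapts spectral filtering (Diakonikolas et al., 2016). Alternating debiasing with denoising comes from message passing (Donoho et al., 2009). Confidence balls based on estimated risk appear in Beran and Dümbgen (1998).

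## 3 Examples

### 3.1 Power-Law Kernels

Let each $K_m$ have eigenvalues $i^{-\beta}$, with $\beta>1$ fixed, and unknown eigenvectors. Take $A$ large enough, $\sigma^2=n^{1-\beta}$, and $2d_\star\ell^c\le n\le(d/8)^M$.

The eigenvalues of $K$ outside the cross of size $h$ sum to $O(h^{1-\beta}\ell^{M-1})$. Theorem 2.2(c) with $h=n/(2\ell^c)$ therefore gives, w.o.p.,

$$\|\hat W-W\|^2=\tilde O\big(n^{-(\beta-1)}\big).$$

Now let $W'$ be any tensor whose Tucker ranks have product at most $n$. One of its unfoldings has rank at most $r=\lfloor n^{1/M}\rfloor$. In the eigenbasis, the same unfolding of $W$ contains a $2r\times8r$ standard Gaussian matrix with rows scaled by $i^{-\beta/2}$ and columns by $j^{-\beta/2}$. W.o.p. the least singular value of this scaled matrix is $\Omega(r^{1/2-\beta})$. Hence

$$\|W'-W\|^2=\Omega(r^{2-2\beta})=\Omega\big(n^{-2(\beta-1)/M}\big).$$

For $M\ge3$, the learned GP is thus polynomially better than every such Tucker fit, however that fit is computed.

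### 3.2 Multi-output Regression

Suppose that $d^{M-1}$ tasks on a grid share $d$ arbitrary inputs and one known noise level. The function values have a multi-linear covariance whose first factor is the Gram matrix of the input kernel. This is the grid model. Whenever $\operatorname{df}(K/\sigma^2)\gg d_\star\ell^c$ and the trace bound holds, Theorem 2.2 attains the in-sample Bayes error up to a factor $1+o(1)$. Neither the input kernel nor the task correlations need be known.

## 4 Discussion and Conclusion

For Gaussian covariates, the MLGP learning curve can be attained in polynomial time without knowing the kernel, at a price of about $d_\star$ degrees of freedom. The same estimator competes with Tucker models and comes with a confidence ball.

The result has limits. The algorithm is not gradient ascent on the marginal likelihood, and its logarithmic factors are too large for direct practical use. The lower bound applies to low-degree polynomials rather than to all efficient algorithms. For $M\ge4$ it establishes the additive term but not the sample threshold. We do not treat missing entries or task-specific inputs, where the effective noise varies across tasks. Extending the theorem to those designs is a natural next step.

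## A Supplementary: Proofs

### A.1 Preliminaries

Constants $C$ depend only on $M$, $A$ and previously fixed exponents, and $d$ is large. A *box* is a subspace $V=V_1\otimes\cdots\otimes V_M$, and its *volume* $|V|$ is its dimension. We write $P_V$ for the projection onto $V$, $K_V$ for the compression of $K$ to $V$, and $\lambda_i(\cdot)$ for eigenvalues in decreasing order.

From $Y=W+\ell^{c_0}Z$ we can make $k$ copies with independent noises, namely $Y+\ell^{c_0}\sqrt k\,(Z_i-\bar Z)$. Here $Z_1,\dots,Z_k$ are fresh Gaussian tensors with average $\bar Z$. The algorithm uses $\ell^C$ copies, and this number does not depend on their noise level. We may therefore draw fresh copies $W+\sqrt\nu Z$ with a known $\nu\in[1,\ell^C]$.

Call a tensor $X$ *$h$-thin* if, for all positive reals $s_m$ with $s_1\cdots s_M\ge h$, there are subspaces $U_m$ with $\dim U_m\le s_m$ and

$$X\in\sum_m\mathbb R^d\otimes\cdots\otimes U_m\otimes\cdots\otimes\mathbb R^d .$$

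A tensor in a cross of size $h$ is $h$-thin: take the span of the first $\lfloor s_m\rfloor$ basis vectors. In particular, so is a tensor in a box of volume at most $h$. A sum of $k$ tensors that are $h$-thin is $k^Mh$-thin, by applying the definition with $s_m/k$.

### A.2 Locating the Signal

**Lemma A.1.** *Let $\|W\|^2\le d^A$ and $\ell^{-a}\le\alpha\le1/\ell$ for a constant $a$. There is $\Lambda\le\ell^C$, not depending on $\nu$, with the following property. Given $h\ge1$ and a box $B$, one can compute from at most $\Lambda$ fresh copies at most $\Lambda$ mutually orthogonal boxes in $B$, called leaves, each of volume at most $\Lambda\max(h,d^{M/2})$. Let $Q$ project onto their orthogonal complement in $B$. Then w.o.p., for all $h$-thin $X$,*

$$|\langle QW,X\rangle|\le\alpha\big(\|QW\|+\sqrt\zeta\big)\|QX\|, \tag{3}$$

$$\|QW\|^2\le(1+C\alpha)\|P_B(W-X)\|^2+\zeta, \tag{4}$$

*where $\zeta=\ell^Ch^{1/M}d^{M/2}$. The range of $Q$ is an orthogonal sum of at most $\Lambda$ boxes.*

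*Proof.* Put $T=C\ell/\alpha^2$ and process boxes recursively, starting from $B$. A box $V$ with sides $v_m$ and volume $v$ is a leaf if $v\le\max(T^{2M}h,d^{M/2})$. Otherwise put $s_m=v_m(h/v)^{1/M}$, set $R=V$, and shrink $R$ in at most $T$ rounds as follows.

Let $w=\|P_RW\|^2$. Let $\mathbf W$ be the mode-$m$ unfolding of $P_RW$, with $b=|R|/\dim R_m$ columns, and let $\Gamma_m=\mathbf W\mathbf W^\top$. A fresh copy gives $\hat\Gamma_m=\mathbf Y\mathbf Y^\top-\nu bI$. W.o.p. $\|\mathbf Z\mathbf Z^\top-bI\|\le C\ell^2(\sqrt v+d)$, and the restriction of $\mathbf Z$ to the row space of $\mathbf W$ has squared norm at most $Cd$. Bounding the cross term by the AM–GM inequality gives

$$\tfrac12\Gamma_m-\theta I\preceq\hat\Gamma_m\preceq\tfrac32\Gamma_m+\theta I,\qquad\theta=C\nu\ell^2(\sqrt v+d).$$

The same bounds relate $w$ to $\hat w=\|P_RY\|^2-\nu|R|$. Since $d^{M/2}<v\le d^M$ and $M\ge3$,

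$$\max(1,s_m)\,\theta\le\zeta_0:=C\nu\ell^2h^{1/M}d^{M/2}.$$

If, for some $m$, the top $\lfloor s_m\rfloor$ eigenvalues of $\hat\Gamma_m$ sum to more than $\alpha^2\hat w/(3M)+3\zeta_0$, remove their eigenvectors from $R_m$. This lowers $w$ by at least $\alpha^2w/(9M)+1$, so it happens fewer than $T$ times. When no such $m$ exists, stop and call $R$ the *remainder* of $V$. At that point

$$\operatorname{tr}(P_U\Gamma_m)\le\alpha^2w/M+10\zeta_0\quad\text{for all }m\text{ and all }U\subseteq R_m\text{ with }\dim U\le s_m .$$

If $X$ is $h$-thin, then $P_RX$ lies in a sum of $M$ boxes $R_1\otimes\cdots\otimes U_m\otimes\cdots\otimes R_M$ with $\dim U_m\le s_m$. Their projections commute, so

$$|\langle P_RW,X\rangle|\le\big(\alpha^2\|P_RW\|^2+10M\zeta_0\big)^{1/2}\|P_RX\|. \tag{5}$$

The complement of $R$ in $V$ is the orthogonal sum of the $M$ boxes

$$R_1\otimes\cdots\otimes R_{m-1}\otimes(V_m\ominus R_m)\otimes V_{m+1}\otimes\cdots\otimes V_M,$$

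on which we recurse. Each has volume $v'$ with $v'/h\le T(v/h)^{1-1/M}\le(v/h)^{1-1/(2M)}$. The depth is therefore $O(\log\ell)$, and there are $\ell^C$ boxes and rounds in total.

The projection $Q$ is the sum of the $P_R$ over all remainders. Summing (5) by Cauchy–Schwarz gives (3), with $\zeta=10M\Lambda\zeta_0/\alpha^2$.

For (4), put $x=\|QW\|$ and $y=\|Q(W-X)\|$. By (3), $x^2\le xy+\alpha(x+\sqrt\zeta)(x+y)$. Hence either $x\le y$ or $x\le y+2\alpha(x+\sqrt\zeta)$. In both cases $x\le(1+3\alpha)y+3\alpha\sqrt\zeta$, and squaring gives (4). ∎

### A.3 Estimating One Factor

Here $W=K^{1/2}G$, with $G$ standard Gaussian and $K$ as in Proposition 2.1(ii). Scale the factors so that every $\operatorname{tr}K_m\le d^A$. Reserve one copy $Y=W+\sqrt\nu Z$ for this subsection.

**Lemma A.2.** *Fix a constant $a$. W.o.p., for all $S,S'$ that are sums of at most $\ell^a$ Kronecker products of norm at most $d^a$,*

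$$\Big|\,\|SG+S'Z\|-\|[S\ S']\|_F\Big|\le d^{1.05}\,\|[S\ S']\|+1 .$$

*On this event, every box $B$ with $|B|\ge d^{2.2}$ and $K_B\succeq\mu I$, $\mu>0$, satisfies*

$$\|P_BW\|^2\ge\mu|B|/2. \tag{6}$$

*Proof.* For a fixed pair, Gaussian concentration gives half the stated deviation with failure probability $\exp(-d^{2.1}/C)$. The pairs have a net of any fixed inverse polynomial mesh and of size $\exp(d^2\ell^C)$. A union bound, together with $\|G\|+\|Z\|\le d^M$, proves the first claim. For (6), take $S'=0$ and $S=K_B^{-1/2}P_BK^{1/2}$, which satisfies $SS^\top=P_B$. ∎

For positive definite matrices, write $S\approx_{\alpha,k}S'$ if $e^{-\alpha}S'\preceq S\preceq e^\alpha S'$ as quadratic forms on a subspace of codimension at most $k$. Such relations can be added or chained, and the codimensions add. At most $k$ generalized eigenvalues lie on either side of $[e^{-\alpha},e^\alpha]$, so also $S^{-1}\approx_{\alpha,2k}S'^{-1}$.

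Put $\rho=d^{-1/(100M)}$ and $\delta=\sqrt\rho$.

**Lemma A.3.** *Given a box $H$ with sides $v_m$ and $|H|\ge d^{2.2}$, one can compute from $Y$ a matrix $\Sigma$ on $H_1$ such that, on the event of Lemma A.2,*

$$\Sigma\approx_{\delta,\,\delta v_1}\beta\,(K_1)_{H_1}+\nu I\quad\text{for some}\quad\beta\ge\prod_{m\ge2}\frac1{v_m}\sum_{i>\delta v_m}\lambda_i\big((K_m)_{H_m}\big).$$

*The same holds in every other mode.*

*Proof.* Start with $V_m=H_m$ for $m\ge2$. Put $V=\bigotimes_{m\ge2}V_m$, and let $\mathbf Y$ be the mode-1 unfolding of $P_{H_1\otimes V}Y$. Deleting a unit vector $u$ from $V_m$ lowers $\mathbf Y\mathbf Y^\top$ by a matrix $\Delta_u\succeq0$. Delete such vectors as long as one satisfies

$$\operatorname{tr}\big[(\mathbf Y\mathbf Y^\top+I)^{-1}\Delta_u\big]>\frac{v_1}{\rho v_m}.$$

The left side is a quadratic form in $u$, so this is an eigenvalue test. By concavity, each deletion lowers $\log\det(\mathbf Y\mathbf Y^\top+I)$ by at least the left side. This quantity starts below $Cv_1\ell$ and stays nonnegative. Hence at most $C\ell\rho v_m$ vectors leave $V_m$. Output $\Sigma=(\mathbf Y\mathbf Y^\top+I)/|V|$.

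For the analysis only, shrink $V_m$ further to $V_m'$. Repeatedly delete the top eigenvector of the compression of $K_m$. Stop when its top eigenvalue is at most its trace divided by $\rho^4v_m$, or when its trace is below $d^{-AM}$. Each deletion multiplies the trace by at most $1-1/(\rho^4v_m)$, and none occurs if $\rho^4v_m\le1$. So at most $\rho^3v_m$ vectors are deleted.

Let $V'=\bigotimes_{m\ge2}V_m'$, $K'=\bigotimes_{m\ge2}(K_m)_{V_m'}$, $\beta=\operatorname{tr}K'/|V'|$ and $\Omega=\beta(K_1)_{H_1}+\nu I$. Since $V_m'$ has codimension at most $\delta v_m$ in $H_m$, interlacing gives the bound on $\beta$. By construction, either $\|K'\|\le\rho^{-4M}\beta$ or $\|K'\|\le d^{-A}$.

Let $\mathbf Y'$ be the part of $\mathbf Y$ with columns in $V'$. For a subspace $F\subseteq H_1$ of dimension $k=\lceil\rho v_1\rceil$, apply Lemma A.2 to $(P_F\Omega^{-1/2}\otimes P_{V'})Y$. The associated matrix $[S\ S']$ has squared Frobenius norm $k|V'|\ge\rho d^{2.2}/2$ and squared operator norm at most $2\rho^{-4M}$. Therefore

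$$\operatorname{tr}\big(P_F\Omega^{-1/2}\mathbf Y'\mathbf Y'^\top\Omega^{-1/2}\big)=(1+o(\rho))\,k|V'|\quad\text{for every such }F .$$

Taking for $F$ the top and bottom eigenspaces gives $\mathbf Y'\mathbf Y'^\top/|V'|\approx_{2\rho,\,2\rho v_1}\Omega$.

Finally, the stopping rule shows that $\Delta'=\mathbf Y\mathbf Y^\top-\mathbf Y'\mathbf Y'^\top$ satisfies

$$\operatorname{tr}\big[(\mathbf Y\mathbf Y^\top+I)^{-1}\Delta'\big]\le\sum_{m\ge2}\rho^3v_m\cdot\frac{v_1}{\rho v_m}\le M\rho^2v_1 .$$

Thus $0\preceq\Delta'\preceq\rho(\mathbf Y\mathbf Y^\top+I)$ on a subspace of codimension at most $M\rho v_1$. Since $|V'|/|V|=1-O(\rho^3)$, $|V|\ge d$ and $\Omega\succeq I$, we conclude that $\Sigma\approx_{C\rho,\,C\rho v_1}\Omega$. ∎

### A.4 Proof of Proposition 2.1

**Step 1: From decompositions to kernels.** Define the cost of an orthogonal decomposition $\{P\}$ of tensor space as

$$\sum_Pv_Pf\big(\|PW\|^2/v_P\big)=\sum_P\min_t\big[(1-t)^2\|PW\|^2+t^2v_P\big]. \tag{7}$$

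With a fresh copy, $\|PY\|^2-\nu v_P$ estimates $w_P=\|PW\|^2$ within $w_P/\ell+\ell^Cd^{M/2}$ w.o.p. Inflating it gives $\hat w_P$ with

$$w_P\le\hat w_P\le(1+C/\ell)w_P+\ell^Cd^{M/2}.$$

Set $\hat\lambda_P=\hat w_P(v_P+1)/v_P^2$. This kernel dominates $W$ and has norm at most $d^C$. If there are at most $\ell^C$ pieces, its degrees of freedom are at most $1+C/\ell$ times the cost, plus $\ell^Cd^{M/2}$.

The algorithm builds $\ell^C$ decompositions and returns the kernel with the fewest degrees of freedom. Every piece will be an orthogonal sum of at most $\ell^C$ boxes, so $\hat K$ has the stated form. It remains to exhibit a cheap decomposition in each case.

For (i), apply Lemma A.1 to the whole space with $\alpha=1/\ell$, for each power of two $h\le2d^M$. Use the two pieces $Q$ and $I-Q$. The cost is at most $\|QW\|^2+\ell^C\max(h,d^{M/2})$, so (4) proves (i).

For (ii), the algorithm runs the construction below for each power of two $D\in[d_\star,d^{M+1}]$. We analyze the run with

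$$D/2<\max\big(\operatorname{df}(K),\,d_\star\ell^{c_1}\big)\le D .$$

The constant $c_1$ is chosen last. Since $D^{1/M}d^{M/2}=D(d_\star/D)^{1-1/M}$, it makes every $\zeta$ below smaller than $D$ by any required power of $\ell$.

Let $\Lambda_0$ be the value of $\Lambda$ in Lemma A.1 for $\alpha=1/\ell$, and put

$$J=\lceil\ell^{4M}\rceil,\qquad h=2\ell D,\qquad h_1=\frac{D}{\ell J\Lambda_0^2},\qquad\gamma=\frac{h_1}{(MJ)^Mh}.$$

**Step 2: Blocks of the true kernel.** Group the eigenvalues of each $K_m$ into bands of ratio $1+\ell^{-2}$, with one further band for those below $d^{-AM}$. A *block* is a box $E=\bigotimes E_m$ of band eigenspaces. There are at most $J$ blocks.

For a given block, let $e_m=\dim E_m$. Let $a_m$ be the least eigenvalue of $K_m$ on $E_m$, and let $i_m$ be the last index in that band. Put $\lambda=\prod a_m$. Call the block *weak* if $\lambda<1/\ell$. All its eigenvalues are then at most $2/\ell$.

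If the block is not weak, $K$ has at least $\prod i_m$ eigenvalues of size at least $1/\ell$, so $|E|\le\prod i_m\le h$. Call such a block *small* if $|E|\le\gamma h$, and *large* otherwise. For a large block we have $e_m\ge\gamma i_m$, and we put $\tau_m=a_m/\lambda$.

The part of $W$ on the blocks that are not weak is $h$-thin. The weak part has mean squared norm at most $2D$, and squared norm at most $h$ w.o.p.

**Step 3: Subspaces that capture the large blocks.** Apply Lemma A.1 to the whole space, with this $h$ and $\alpha=\gamma\ell^{-3}$. By (4), $\|QW\|^2\le3h$. By (3) with $X=P_BW$, every box $B$ of volume at most $h$ that is orthogonal to all leaves satisfies

$$\|P_BW\|^2\le9\gamma^2\ell^{-6}h. \tag{8}$$

Let $L=\lceil(2\Lambda)^{M+1}/\gamma\rceil$. For a power of two $s\ge1$, choose a subspace $H_m(s)$ of dimension $\min(d,Ls)$ that contains every mode-$m$ leaf factor of dimension at most $Ls/\Lambda$. We claim that, for every large block and every $s\ge e_m$,

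$$P_{H_m(s)}K_mP_{H_m(s)}+\tau_mI\ \approx_{3\ell^{-5/2},\,\gamma e_m/6}\ K_m+\tau_mI. \tag{9}$$

Take $m=1$ and $H=H_1(s)$. A leaf whose first factor is not contained in $H$ has sides with $v_1>Le_1/\Lambda$. Hence

$$\prod_{m\ge2}\frac{v_m}{e_m}\le\frac{\Lambda^2}{\gamma L}\le(2\Lambda)^{-(M-1)},$$

and $v_m\le e_m/(2\Lambda)$ for some $m\ge2$. Let $F_m$ be the subspace of $E_m$ orthogonal to all mode-$m$ leaf factors of dimension at most $e_m/(2\Lambda)$. Then $\dim F_m\ge e_m/2$, and $H^\perp\otimes F_2\otimes\cdots\otimes F_M$ is orthogonal to all leaves.

Suppose that $K_1\succeq\ell^{-5}\tau_1I$ on a subspace $F_1\subseteq H^\perp$ of dimension $\lfloor\gamma e_1/6\rfloor+1$. The box $B=\bigotimes F_m$ then has $K_B\succeq\ell^{-5}I$ and $d^{2.2}\le\gamma^2h/C\le|B|\le h$. Now (6) contradicts (8).

So $(K_1)_{H^\perp}$ has at most $\gamma e_1/6$ eigenvalues above $\ell^{-5}\tau_1$. For $x$ orthogonal to their eigenvectors, $\|K_1^{1/2}P_{H^\perp}x\|^2\le\ell^{-5}\tau_1\|x\|^2$. The triangle inequality gives (9).

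**Step 4: Eigenvectors at one scale.** We describe mode 1. Let $\Sigma(s)$ be the sum of the outputs of Lemma A.3 over all boxes $H_1(s)\otimes H_2(t_2)\otimes\cdots\otimes H_M(t_M)$ of volume at least $d^{2.2}$, where the $t_m\le2d$ are powers of two. Let $u_1(s),u_2(s),\dots$ be an orthonormal eigenbasis of $\Sigma(s)$ in $H_1(s)$, in decreasing order of eigenvalue.

Consider a large block with $i_1\le s\le\delta^{-1/2}i_1$. We claim that there is $\tilde K\succeq0$, vanishing on $H_1(s)^\perp$ and having the ordered eigenvectors $u_i(s)$, such that

$$\tilde K+\tau_1I\ \approx_{\ell^{-2},\,\gamma e_1/3}\ K_1+\tau_1I. \tag{10}$$

Adding the relations from Lemma A.3 gives $\Sigma(s)\approx_{\delta,k}\beta(K_1)_{H_1(s)}+\nu'I$, with $\nu'\le\ell^C$ and $k\le\ell^C\sqrt\delta\,i_1\le\gamma e_1/12$.

One summand has $e_m\le t_m<2e_m$ for all $m\ge2$, because that box has volume at least $|E|\ge d^{2.2}$. By (9) and $\tau_m\le\ell a_m$, the compression of $K_m$ to $H_m(t_m)$ has at least $(1-\gamma)e_m$ eigenvalues above $a_m/2$. Its dimension is at most $2Le_m$. Therefore

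$$\beta\ge\prod_{m\ge2}\frac{a_m}{8L}\ge\frac{\ell^{-C}}{\tau_1}.$$

Put $K'=(\Sigma(s)-\nu'I)/\beta$. On a subspace of $H_1(s)$ of codimension at most $k$,

$$|x^\top(K'-K_1)x|\le\delta\ell^C\,x^\top(K_1+\tau_1I)x .$$

In particular, $K'$ has at most $k$ eigenvalues below $-\delta\ell^C\tau_1$. Let $\tilde K$ be its positive part, extended by zero. Then $\tilde K+\tau_1I\approx_{\delta\ell^C,\,2k}P_{H_1(s)}K_1P_{H_1(s)}+\tau_1I$. Chaining this with (9) proves (10).

**Step 5: Merging the scales.** Let $k_0=\lfloor\frac12\log_2(1/\delta)\rfloor$, which has order $\ell$. In each mode choose a shift $\omega\in\{1,\dots,k_0\}$. The algorithm tries all $k_0^M$ combinations of shifts.

Put $s_j=2^{jk_0-\omega}$. For every $j\ge0$ with $s_j<d$, give each vector $u_i(s_{j+1})$ the *label* $\max(i,s_j)$. Let $q=1+1/\ell$, and let $U_k$ be the span of the vectors with label below $q^{k+1}$. These subspaces increase from $U_{-1}=0$ to $\mathbb R^d$. The products of the spaces $U_k\ominus U_{k-1}$ over the $M$ modes form at most $J$ orthogonal boxes, which we call *cells*.

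For the analysis, let $K_m^\circ$ act on $U_k\ominus U_{k-1}$ as the scalar $\lambda_{\lceil q^{k-1}\rceil}(K_m)$, and put $K^\circ=\bigotimes K_m^\circ$. We prove two properties of this kernel.

*First, some combination of shifts satisfies*

$$\operatorname{tr}f(K^\circ)^2\le(1+o(\eta))\operatorname{tr}f(K)^2. \tag{11}$$

For $x\ge1$, let $s(x)$ be the largest $s_j\le x$. The number of vectors with label at most $x$ is at most

$$\sum_{j:\,s_j\le x}\min(x,Ls_{j+1})\le\psi_\omega(x):=x+2\min(x,Ls(x)).$$

Put $\psi_\omega(0)=0$. As $\omega$ varies, $\log_2(x/s(x))$ visits each interval $[i,i+1)$ with $0\le i<k_0$ once. So the average of $\psi_\omega(x)$ is at most $(1+C\log\ell/\ell)x$.

If $K_m$ has $N(t)$ eigenvalues of size at least $t>0$, then $K_m^\circ$ has at most $\psi_\omega(q^2N(t))$. The left side of (11) is linear in the eigenvalue counting function of each factor. It is also monotone in that function, because $f^2$ is increasing and vanishes at zero. Averaging over the shifts proves (11). Fix such shifts.

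*Second, for every large block and every mode there is a subspace $E_m'\subseteq E_m$, of codimension at most $\gamma e_m$, such that*

$$x^\top g_m(K_m^\circ)x\le1+C/\ell\quad\text{for unit }x\in E_m',\qquad\text{where }g_m(t)=\max\Big(1,\frac{a_m+\tau_m}{t+\tau_m}\Big). \tag{12}$$

Take $m=1$, choose $j$ with $s_j<i_1\le s_{j+1}$, and use (10) with $s=s_{j+1}$. Let $\tilde a_i$ be the eigenvalue of $\tilde K$ at $u_i=u_i(s)$.

- If $i\le i_1$, the label of $u_i$ is at most $i_1$. So $u_i$ lies in the spectral subspace where $K_1^\circ\ge a_1$.
- If $i>i_1$, the label is $i$. So $u_i$ lies in the spectral subspace where $K_1^\circ\ge\lambda_{\lceil i/q\rceil}(K_1)$. Since $i-\gamma e_1/3\ge i/q$, relation (10) gives $\tilde a_i+\tau_1\le e^{\ell^{-2}}(\lambda_{\lceil i/q\rceil}(K_1)+\tau_1)$.

In both cases, $u_i$ lies in the spectral subspace where $g_1(K_1^\circ)\le e^{\ell^{-2}}g_1(\tilde a_i)$. This holds trivially for vectors in the kernel of $\tilde K$. Hence the spectral projections satisfy $\mathbf 1\{g_1(K_1^\circ)>e^{\ell^{-2}}y\}\preceq\mathbf 1\{g_1(\tilde K)>y\}$ for every $y>0$. Integrating over $y$ gives

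$$g_1(K_1^\circ)\preceq e^{\ell^{-2}}g_1(\tilde K).$$

Let $E_1'$ be the part of $E_1$ on which both (10) and its inverse version hold. Its codimension is at most $\gamma e_1$. For a unit $x\in E_1'$, draw $\tilde a$ from the spectral measure of $\tilde K$ at $x$, and put $z=(a_1+\tau_1)/(\tilde a+\tau_1)$. Both $\mathbb Ez$ and $\mathbb Ez^{-1}$ are at most $1+C\ell^{-2}$. By Cauchy–Schwarz,

$$\mathbb E|z-1|\le\big(\mathbb Ez\cdot\mathbb E(z+z^{-1}-2)\big)^{1/2}\le C/\ell,$$

which proves (12).

**Step 6: The bias outside the exceptional directions.** Let $\Pi$ project onto the sum of the weak blocks and of the boxes $\bigotimes K_m^{-1/2}E_m'$ inside the large blocks. Put $W'=K^{1/2}\Pi G$.

The range of $I-\Pi$ is a sum of at most $MJ$ boxes of volume at most $\gamma h$. The map $K^{1/2}$ sends each to a box of no larger volume. So $W-W'$ is $h_1$-thin. We claim that

$$\|(I+K^\circ)^{-1}W'\|^2\le\operatorname{tr}K(I+K)^{-2}+CD/\ell. \tag{13}$$

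Fix a large block. For $u,u'\in[0,1]$ we have $(1+\lambda u)(1+\lambda u')\le(1+\lambda)(1+\lambda uu')$. Applying this repeatedly to the numbers $\min(1,t_m/a_m)$ shows that, for all $t_m\ge0$,

$$\phi:=\frac{1+\lambda}{1+\prod t_m}\le\prod_mg_m(t_m). \tag{14}$$

Since also $\phi\le1+\lambda$, we get $\phi^2\le1+(2+\lambda)(\prod_m g_m(t_m)-1)$. By (12), every unit product vector $x\in\bigotimes E_m'$ therefore satisfies

$$\lambda\|(I+K^\circ)^{-1}x\|^2\le\frac{\lambda}{(1+\lambda)^2}+\frac C\ell f(\lambda).$$

Let $S=(I+K^\circ)^{-1}K^{1/2}\Pi$. The map $K^{1/2}$ sends each vector of a product orthonormal basis of $\bigotimes K_m^{-1/2}E_m'$ to a multiple of such an $x$, with squared length at most $(1+C\ell^{-2})\lambda$. A weak eigenvalue $\mu$ contributes at most $\mu\le\mu(1+\mu)^{-2}+Cf(\mu)/\ell$ to $\|S\|_F^2$. Summing these contributions gives

$$\|S\|_F^2\le\operatorname{tr}K(I+K)^{-2}+CD/\ell .$$

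By (12), (14) and $(I+K^\circ)^{-2}\preceq(I+K^\circ)^{-1}$, the restriction of $S$ to any block has squared norm at most $3$. So $\|S\|^2\le3J$. Moreover, $S$ is a sum of at most $J^2$ Kronecker products, one for each cell and block. Lemma A.2 now gives (13), because $D\ge d^{9/4}$.

**Step 7: Absorbing the exceptional directions.** In each cell $B$, apply Lemma A.1 with $h_1$ and $\alpha=1/\ell$, obtaining $Q_B$. Our decomposition consists of the pieces $Q_B$ and $P_B-Q_B$.

The pieces $P_B-Q_B$ have total dimension at most $J\Lambda_0^2h_1=D/\ell$. By (4) with $X=W-W'$,

$$\|Q_BW\|^2\le(1+C/\ell)\|P_BW'\|^2+D/(\ell J).$$

In (7), take $t=1$ on $P_B-Q_B$. On $Q_B$, take $t$ to be the value of $f(K^\circ)$ on $B$. By (11) and (13), the cost is at most

$$(1+C/\ell)\|(I+K^\circ)^{-1}W'\|^2+\operatorname{tr}f(K^\circ)^2+2D/\ell\ \le\ \operatorname{df}(K)+o(\eta)D,$$

where we used $x/(1+x)^2+f(x)^2=f(x)$. Together with Step 1, this proves (ii). ∎

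### A.5 Proof of Theorem 2.2

**Lemma A.4.** *Let $K\succeq0$ be any kernel on tensor space, and consider the regression model with $n\ge d/2$ samples.*

*(a) Suppose that $K$ dominates the fixed tensor $W$, that $\|K\|\le d^C$, and that $t=n-\operatorname{df}(K)\ge\max(\sigma^2,n/\ell)$. Then the posterior mean for kernel $K$ and noise variance $t$ has squared error at most $(1+1/\ell)\operatorname{df}(K)+\ell^4$ w.o.p.*

*(b) If $\sigma^2+\operatorname{df}(K)\ge(1+1/\ell)n$, then $\epsilon_K(n)\ge(1-1/\ell)\operatorname{df}(K)$.*

*Proof.* In (b), put $t=\sigma^2$. Diagonalize $K$ and keep its positive eigenvalues $\lambda_i$. Let $x_i\in\mathbb R^n$ be the corresponding columns of the design $X$. Put $R=(XKX^\top+tI)^{-1}$, and let $R_S$ be the same inverse with the columns in $S$ omitted. Write $q=\operatorname{tr}R$ and $q_i=x_i^\top R_{\{i\}}x_i$.

The Sherman–Morrison and Schur complement formulas give, for the posterior covariance $\Gamma$,

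$$n=tq+\sum_if(\lambda_iq_i),\qquad\Gamma_{SS}=\big(K_{SS}^{-1}+X_S^\top R_SX_S\big)^{-1}. \tag{15}$$

If $|S|\le2$ and $\|R_S\|\le C\ell^2/n$, then $|\operatorname{tr}R_S-q|\le C\ell^2/n$. Since $X_S$ is independent of $R_S$, concentration of Gaussian quadratic forms then gives, w.o.p.,

$$\|X_S^\top R_SX_S-qI\|\le n^{-1/3}. \tag{16}$$

(a) Here $\|R_S\|\le\ell/n$, so (16) holds for all $|S|\le2$. Comparing (15) with $n=t+\sum f(\lambda_i)$ shows, by monotonicity, that $|q-1|\le n^{-1/3}$. Hence $\Gamma_{ij}=f(\lambda_i)\delta_{ij}+O(n^{-1/3})f(\lambda_i)f(\lambda_j)$, and

$$\operatorname{tr}\Gamma\le(1+Cn^{-1/3})\operatorname{df}(K),\qquad\|\Gamma\|\le1+Cn^{-1/3}\operatorname{df}(K).$$

For a target $W'\sim N(0,K)$ with noise variance $t$, the error $\mathcal E'$ has law $N(0,\Gamma)$ given $X$. Also $\Gamma\preceq K$ for every $X$. Gaussian concentration therefore gives

$$\mathbb E(\|\mathcal E'\|-r_0)_+\le d^{-\omega(1)},\qquad r_0=(1+C\ell n^{-1/6})\sqrt{\operatorname{df}(K)}+\ell .$$

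We transfer this bound to $W$. By rotation invariance, we may replace each $PW$ by $\|PW\|u_P$, where the $u_P$ are independent uniform unit vectors in the ranges of the $P$. Let $\chi_P$ be independent chi variables with $v_P$ degrees of freedom. Since $\mathbb E\chi_P\ge v_P/\sqrt{v_P+1}$, domination lets us choose independent biased signs $s_P$ with $\mathbb E[\hat\lambda_P^{1/2}\chi_Ps_P]=\|PW\|$.

Then $W'=\sum_P\hat\lambda_P^{1/2}\chi_Ps_Pu_P$ has law $N(0,K)$, and $\mathbb E[W'\mid u]=W$. Also add independent noise of variance $t-\sigma^2$ to its responses. The error is linear in the target and the noise, so the actual error $\mathcal E$ is a conditional expectation of $\mathcal E'$. Jensen's and Markov's inequalities give $\|\mathcal E\|\le r_0+1$ w.o.p., which proves (a).

(b) If $\sigma^2\ge n/(2\ell)$, then $\|R_{\{i\}}\|\le2\ell/n$. Otherwise $\operatorname{df}(K)\ge(1+1/(2\ell))n$. For $0\preceq F\preceq I$, the inequality of Gordon (1985) and Gaussian concentration give, w.o.p.,

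$$\lambda_{\min}(XFX^\top)^{1/2}\ge\sqrt{\operatorname{tr}F-1}-\sqrt n-\ell .$$

Apply this to $F=f(K)\preceq K$ with coordinate $i$ omitted. Again $\|R_{\{i\}}\|\le C\ell^2/n$, so (16) holds for singletons.

If $q>1+n^{-1/3}$, then all $q_i>1$, and (15) gives $n\ge\sigma^2+\operatorname{df}(K)$, a contradiction. So w.o.p. all $q_i\le1+2n^{-1/3}$, and $\Gamma_{ii}\ge f(\lambda_i)/(1+2n^{-1/3})$. Summing and taking expectations proves (b). ∎

**Lemma A.5.** *Let $W_0$ be given, with $v=\sigma^2+\|W-W_0\|^2\le4n$. From $n'=\lfloor n/\ell^4\rfloor$ fresh samples one can compute a tensor $Y$ such that, for every measurable set $\mathcal B$,*

$$\Pr(Y\in\mathcal B)\le C\Pr(W+\ell^4Z\in\mathcal B)^{1/2}+d^{-\omega(1)}.$$

*Proof.* Put $R=W-W_0$, $z_i=y_i-\langle X_i,W_0\rangle$ and $\chi=\|z\|^2/(n'v)$. Given $z$,

$$W_0+\frac1{n'}\sum_iz_iX_i\ \sim\ N\Big(W+(\chi-1)R,\ \frac{\|z\|^2}{n'^2}\big(I-RR^\top/v\big)\Big).$$

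W.o.p. $|\chi-1|\le\ell/\sqrt{n'}$. Then $\|z\|^2/n'^2\le C\ell^4$ and $\|(\chi-1)R\|\le C\ell^3$. Add white noise of variance $(\ell^8-\|z\|^2/n'^2)_+$ to obtain $Y$.

The conditional law of $Y$ differs from $N(W,\ell^8I)$ only in the direction $R$. In that direction the standardized mean is $o(1)$ and the variance ratio is $1-o(1)$. The density ratio therefore has bounded second moment, and Cauchy–Schwarz finishes the proof. ∎

**The algorithm.** Keep $n_0=\lceil(1-1/\ell)n\rceil$ samples as the main sample. Consider the $O(\ell^2)$ levels $\kappa_j=d^A\sigma^2(1+1/\ell)^{-j}$, $j\ge0$, that are at least $\sigma^2/n$. Each level receives its own batch of $n'$ samples. Start from the estimate $0$, and do the following at level $j$.

1. Divide the responses and the current estimate by $\sqrt{\kappa_j}$. Apply Lemma A.5 and then Proposition 2.1, with $c_0=4$ and exponent $2A$, to obtain $\hat K_j$.
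2. Stop unless $\sigma^2/\kappa_j+\operatorname{df}(\hat K_j)\le(1-2/\ell)n$.
3. Let the new estimate be the posterior mean on the main sample, with kernel $\kappa_j\hat K_j$ and noise variance $\kappa_j(n_0-\operatorname{df}(\hat K_j))$ in the original units. Record $\hat\epsilon_j=\kappa_j[(1+1/\ell)\operatorname{df}(\hat K_j)+\ell^4]$.

Return the estimate with the smallest $\hat\epsilon_j$, together with that value. If no level is completed, return $(0,\infty)$.

**Part (a).** Suppose that the input to Proposition 2.1 at level $j$ had its ideal Gaussian law, independent of the main sample given $W$. Then w.o.p. the conclusions of that proposition would hold. If the level is completed, Lemma A.4(a) would also bound the error by $\hat\epsilon_j$.

Lemma A.5 transfers these statements to the actual input. We apply it conditionally on $W$, the main sample and the earlier levels, and then average using the concavity of the square root. Its hypothesis holds at the first level by (1). It holds inductively at later levels because $\sigma^2+\hat\epsilon_j\le4n\kappa_{j+1}$. A union bound over the levels proves (a). It also shows that w.o.p. the conclusions of Proposition 2.1 hold at every level reached.

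For the next two parts, let $c'$ be the constant in that proposition and take $c=c'+1$.

**Part (b).** Let $\kappa$ solve $\sigma^2/\kappa+\operatorname{df}(K/\kappa)=(1-\eta/2)n$, and put $e=\kappa\operatorname{df}(K/\kappa)$. These solve (2), and $\sigma^2/n\le\kappa\le d^A\sigma^2$. By Proposition 2.1(ii), every level with $\kappa_j\ge\kappa$ is completed. The last of them gives

$$\hat\epsilon\le(1+o(\eta))e+2\kappa d_\star\ell^{c'}\le(1+o(\eta))e+4\sigma^2d_\star\ell^{c'}/n,$$

since $\kappa\le2(\sigma^2+e)/n$. Lemma A.4(b), applied to $K/\kappa$ and $\sigma^2/\kappa$, gives $\epsilon_K(\lfloor(1-\eta)n\rfloor)\ge(1-1/\ell)e$. This proves (b).

**Part (c).** Take $\kappa=4(\sigma^2+\operatorname{app}_h(W))/n$. By Proposition 2.1(i), every level with $\kappa_j\ge\kappa$ is completed. The last of them gives $\hat\epsilon\le(1+o(\eta))\operatorname{app}_h(W)+2\kappa\bar h\ell^{c'}$, which proves (c).

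**The grid model.** Scale so that $\sigma=1$, and draw a fresh Gaussian tensor $Z'$. The tensors $Y'=Y+Z'/\ell$ and $Y''=Y-\ell Z'$ have independent noises. Raise the noise level of $Y''$ to $\ell^2$, learn $\hat K$ from it, and return $\hat W=f(\hat K)Y'$.

Given a dominating $\hat K$, the mean squared error is at most $(1+\ell^{-2})\operatorname{df}(\hat K)$. By Gaussian concentration, the squared error is w.o.p. at most $\hat\epsilon=(1+1/\ell)\operatorname{df}(\hat K)+\ell^4$. Proposition 2.1 gives both bounds on $\hat\epsilon$. ∎

### A.6 Proof of Theorem 2.3

We use Theorem 2.2 and Section 2.5 of Schramm and Wein (2022). Let $Y=S+Z$, where $Z$ is standard Gaussian and independent of $(x,S)$. Every polynomial $p$ of degree at most $\Delta$ satisfies

$$\mathbb E(p(Y)-x)^2\ge\mathbb Ex^2-\sum_{j=0}^{\Delta}\frac1{j!}\sum_{i_1,\dots,i_j}\operatorname{cum}(x,S_{i_1},\dots,S_{i_j})^2. \tag{17}$$

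They state this for $x$ a function of $S$. The general case follows by replacing $x$ with $\mathbb E[x\mid S]$, which preserves these cumulants. We apply (17) to every entry of $W$. Since $\mathbb E\|W\|^2=\lambda r^M$, it suffices to bound the total of the subtracted terms by $r^2$.

**Cumulants of $W$.** Write $W=\sqrt\lambda\,(\bigotimes U_m)G$ with a standard Gaussian core $G$. The odd cumulants vanish. Let $\mathsf c_{2k}$ be the cumulant tensor with $2k$ slots, and let $\mathsf c_{2k}^{(j)}$ be its contraction along $j\le k-1$ disjoint pairs of slots. We claim that

$$\|\mathsf c_{2k}^{(j)}\|\le r\,\theta_k^k\,d^{(M-1)j/2},\qquad\theta_k=(2k)^{M+1}\lambda r^{M-1}d^{-M/2}, \tag{18}$$

where $r^{M-1}\ge\sqrt d$ is needed only for $j>0$.

By the Wick formula for cumulants, $\mathsf c_{2k}$ is a sum over tuples of pairings $(\pi_0,\dots,\pi_M)$ of the slots whose union is connected. Here $\pi_0$ pairs the entries of $G$, and $\pi_m$ pairs those of $U_m$. There are at most $(2k)^{(M+1)k}$ tuples.

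Let $c_m$ count the cycles of $\pi_0\cup\pi_m$. Let $l_m$ count the cycles formed by $\pi_m$ and the contracted pairs. Put $b=\sum_m(j-l_m)$. The contracted term has norm

$$\lambda^kd^{-Mk}\prod_mr^{c_m}d^{\,l_m+(k-j)/2}=\lambda^kd^{-Mk/2}\,r^{\sum c_m}\,d^{Mj/2-b}.$$

Adding $\pi_m$ to a graph that contains $\pi_0$ lowers its number of components by at most $k-c_m$. Connectivity therefore forces $\sum_m c_m\le(M-1)k+1$.

Let $j_0$ count the contracted pairs that belong to all of $\pi_1,\dots,\pi_M$. At most $2(j-l_m)$ contracted pairs lie outside $\pi_m$, so $j_0\ge j-2b$. Deleting one such common pair and joining its two $\pi_0$-partners preserves connectivity and every $c_m$. Hence in fact $\sum_m c_m\le(M-1)(k-j_0)+1$. Since $d^{-b}r^{-(M-1)j_0}\le d^{-j/2}$, this proves (18).

For $2k\le\Delta+1$, the hypothesis of the theorem gives $4k\theta_k\le1/2$.

**Part (a).** By (18) with $j=0$, the subtracted terms total at most $\sum_kr^2\theta_k^{2k}\le r^2$.

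**Part (b).** Apply (17) conditionally on the design $X$, with $S=XW/\sqrt n$. The term of order $2k-1$ is at most $n^{-(2k-1)}$ times the squared norm of $\mathsf c_{2k}$ with $X$ applied in $2k-1$ slots.

Average this over $X$ by Wick's formula. There are at most $(4k)^{2k}$ pairings of the factors of $X$. A pairing with $j$ pairs inside each of the two copies of $\mathsf c_{2k}$ leaves at most $2k-1-j$ free sample indices. By the symmetry of $\mathsf c_{2k}$, (18) and $n\ge d^{M-1}$, it contributes at most

$$n^{-j}\|\mathsf c_{2k}^{(j)}\|^2\le r^2\theta_k^{2k}.$$

The total is at most $r^2\sum_k(4k\theta_k)^{2k}\le r^2$. ∎
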